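# Information retained along stable trajectories of neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of $N$ Ising spins with normalised couplings, arbitrary thresholds and parallel updating are considered. A trajectory is called stable if Gardner's condition, with stability $\kappa\ge1$, holds at every site and every step. The largest number of different states which can end stable trajectories of $L$ steps in one network is $\exp[Nc_L(\kappa)+o(N)]$. It is proved that, for fixed $L$ and $\kappa\to\infty$, $4\kappa^2c_L$ is asymptotic to the $L$-fold iterated logarithm of $\kappa^2$. The error bounds are uniform in $L$. The decay levels off when the iterated logarithm reaches one: $M$ steps later at most $e^{5/M}N/\kappa^2$ bits remain. In particular, the stable cycles of a network contain at most $2^{N/\kappa^2}$ states altogether. For integer $\kappa^2$ this exponent is reached by a single cycle as $N\to\infty$.

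## 1. Introduction

The number of random patterns which a network of $N$ spins can store with stability $\kappa$ was calculated by Gardner (1988), and her formula for unbiased patterns was proved by Shcherbina and Tirozzi (2003). This number is proportional to $N$. Gardner also found that correlations can raise it, and she proposed extending the theory to cycles of patterns.

Far more can be stored if the patterns are chosen freely and no stability is prescribed. Hillar and Tran (2018) gave networks with superpolynomially many robust memories. Spink (2016) showed that the greatest number of strict fixed points for symmetric couplings is $\binom N{\lfloor N/2\rfloor}$. Asymmetric networks can run through all $2^N$ states in one cycle (Muscinelli *et al* 2017).

Here Gardner's condition will be imposed at every step of the motion, with no restriction on the correlations between patterns. The question is how much information about its initial state a network can then carry for $L$ steps, and how much it can carry for ever.

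Let $w_i$ be the vector with components $J_{ij}/\sqrt N$, where $J_{ii}=0$ and $\sum_jJ_{ij}^2=N$, so that $|w_i|=1$. The couplings need not be symmetric and the thresholds $T_i$ are arbitrary. All spins are updated together, and the step from $S(t)$ to $S(t+1)$ is called *stable* if

$$S_i(t+1)\,\bigl(w_i\cdot S(t)-T_i\bigr)\ge\kappa\qquad i=1,\dots,N. \tag{1}$$

A trajectory or cycle is stable if all its steps are. Gardner's inequality is strict. The upper bounds below therefore apply to it, while the constructions satisfy it with any smaller $\kappa$. It will be assumed throughout that $\kappa\ge1$, since for $\kappa\le1$ a cyclic shift of the spins is stable on all $2^N$ states.

Let $P_N(\kappa,L)$ be the maximum, over all networks, of the number of different final states of stable trajectories of $L\ge1$ steps. Placing two networks side by side shows that $P_{N+N'}\ge P_NP_{N'}$. The capacity

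$$c_L(\kappa)=\lim_{N\to\infty}\frac1N\ln P_N(\kappa,L)=\sup_N\frac1N\ln P_N(\kappa,L) \tag{2}$$

therefore exists, and an upper bound on it holds for every finite $N$. Define

$$\Lambda_0=\kappa^2\qquad \Lambda_{j+1}=\max(1,\ln\Lambda_j)\qquad L_*=\min\{j\ge1:\Lambda_j=1\}$$

and let $h(q)=-q\ln q-(1-q)\ln(1-q)$.

**Theorem 1.** *For all $\kappa\ge1$ and $L\ge1$,*

$$\tfrac14\Lambda_L-\ln\Lambda_L-5\;\le\;\kappa^2c_L(\kappa)\;\le\;\tfrac14\Lambda_L+3. \tag{3}$$

For large $\kappa$ the capacities after one, two, three, ... steps are thus asymptotic to

$$\frac{\ln\kappa^2}{4\kappa^2},\qquad\frac{\ln\ln\kappa^2}{4\kappa^2},\qquad\frac{\ln\ln\ln\kappa^2}{4\kappa^2},\qquad\dots$$

**Theorem 2.** *For all $\kappa\ge1$ and $L>L_*$,*

$$\frac{\ln2}{\lceil\kappa^2\rceil}\;\le\;c_L(\kappa)\;\le\;\frac{\ln2}{\kappa^2}\exp\Bigl(\frac5{L-L_*}\Bigr). \tag{4}$$

**Theorem 3.** *If a union of stable cycles of one network contains $p$ states, whose mean magnetisation is $m$, then*

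$$\ln p\le\frac N{\kappa^2}\,h\Bigl(\frac{1+m}2\Bigr). \tag{5}$$

*In particular $p\le2^{N/\kappa^2}$. If $\kappa^2$ is an integer, some network has a single stable cycle of length at least $2^{N/\kappa^2-C\sqrt N/\kappa}$, where $C$ is an absolute constant.*

The closest earlier result known to me concerns one step. For zero thresholds, the margin bound on the Vapnik–Chervonenkis dimension (Vapnik 1982) and the lemma of Sauer (1972) bound the logarithm of the number of final states by $(N/\kappa^2)\ln(e\kappa^2)$. By (3), this is asymptotically four times too large for $L=1$, and too large by an unbounded factor for every $L\ge2$. The covering bounds for layered networks of Bartlett *et al* (2017) add a contribution for each layer, and are not designed to detect a decrease with depth.

The upper bounds are obtained by observing a random trajectory imperfectly and following the error of the best estimate. Revealing random spins for this purpose is due to Montanari (2008) and Raghavendra and Tan (2012). The Gaussian version is the stochastic localisation of Eldan (2020), in the form given by El Alaoui and Montanari (2022). Two identities, due to Guo *et al* (2005) and Payaró and Palomar (2009), will be quoted. The lower bound in (3) uses the concatenation of codes (Forney 1966). A similar gain of one logarithm per round occurs in communication complexity (Sağlam and Tardos 2013).

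In § 2 the upper bound in (3) is proved, and in § 3 a network giving the lower bound is built. In § 4, (4) and (5) are derived from a comparison between consecutive times. The long cycle is constructed in the appendix.

## 2. Upper bound on the information retained after $L$ steps

Write $k=\kappa^2$. Suppose that stable trajectories of $L$ steps end in $p\ge2$ different states. Choose one trajectory for each of these states, and let $X_0,\dots,X_L$ be drawn uniformly from the $p$ chosen trajectories. The dynamics is deterministic, so each $X_\ell$ determines $X_L$ and hence the whole trajectory. Every $X_\ell$ therefore has entropy $\ln p$. The quantity to be bounded is

$$R=\frac kN\ln p .$$

Two initial states with different successors are at Euclidean distance at least $2\kappa$, by (1). Hence $N\ge k$.

Averages are denoted by $\langle\ \rangle$, entropy by $H$ and mutual information by $I$. The least mean square error in estimating $X$ from an observation $U$, summed over the components of $X$, is denoted by $D(X|U)$.

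### 2.1. Preliminary inequalities

Let $b$ be spin $i$ of $X_{\ell+1}$. For any observation $U$,

$$D(X_\ell|U)-D(X_\ell|U,b)\ge k\,D(b|U). \tag{6}$$

To see this, condition on $U$. Let $q$ be the probability that $b=1$, and let $\mu_\pm$ be the means of $X_\ell$ given $b=\pm1$. Learning $b$ lowers the total variance of $X_\ell$ by $q(1-q)|\mu_+-\mu_-|^2$. By (1), $w_i\cdot(\mu_+-\mu_-)\ge2\kappa$, so the decrease is at least $k$ times the variance $4q(1-q)$ of $b$. If $q$ is 0 or 1, both quantities vanish. Averaging over $U$ gives (6).

The quoted identities are as follows. Let $V$ be a random vector taking finitely many values. Let $Y_a=\sqrt{t_a}\,V_a+Z_a$, where the $Z_a$ are independent standard Gaussian variables, independent of $V$. If $\Gamma$ is the conditional covariance matrix of $V$ given $Y$, then for positive values of the $t_a$

$$\frac{\partial I(V;Y)}{\partial t_a}=\tfrac12\langle\Gamma_{aa}\rangle \tag{7a}$$

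$$\frac{\partial^2I(V;Y)}{\partial t_a\,\partial t_b}=-\tfrac12\langle\Gamma_{ab}^2\rangle . \tag{7b}$$

Equation (7a) is the coordinate form of the identity of Guo *et al* (2005). Both are the diagonal cases of formulae in Payaró and Palomar (2009, lemma 1 and theorem 2). By dominated convergence, $I$ and $\langle\Gamma_{aa}\rangle$ remain continuous where some of the $t_a$ vanish.

With $Z$ a standard Gaussian vector, define

$$Y_\ell(s)=(s/k)^{1/2}X_\ell+Z\qquad F_\ell(s)=\frac kN\,I\bigl(X_\ell;Y_\ell(s)\bigr).$$

By (7a),

$$F_\ell'(s)=\frac1{2N}D\bigl(X_\ell|Y_\ell(s)\bigr). \tag{8}$$

This derivative lies in $(0,\frac12]$. Thus $F_\ell$ increases strictly from 0 to $R$ as $s$ runs from 0 to $\infty$, and $F_\ell(s)\le s/2$.

Let $U$ be any other observation such that $Z$ is independent of $(X_\ell,U)$. The chain rule gives $I(X_\ell;Y_\ell)\le I(X_\ell;U)+I(X_\ell;Y_\ell|U)$. Applying (7a) conditionally on $U$ to the last term gives

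$$F_\ell(s)\le\frac kN\,I(X_\ell;U)+\frac s{2N}\,D(X_\ell|U). \tag{9}$$

Two elementary estimates will also be needed:

$$h(q)\le2\sqrt q\qquad\quad h(q)\le\psi\bigl(q(1-q)\bigr)\quad\text{where }\psi(a)=a\ln(e^2/a). \tag{10}$$

The first follows from $-q\ln q\le2\sqrt q-2q$ and $-(1-q)\ln(1-q)\le q$. For the second, write

$$-q\ln q=-q(1-q)\ln q-q^2\ln q\le q(1-q)(1-\ln q)$$

and add the same inequality with $q$ replaced by $1-q$. The function $\psi$ is increasing and concave on $[0,1]$.

### 2.2. The first step

It will be shown that

$$F_1(s)\le\tfrac14\ln s+2\qquad s\ge1. \tag{11}$$

Choose sites $i_1,i_2,\dots$ uniformly, independently of one another and of the trajectory. Let $U_j$ consist of the first $j$ sites together with the spins of $X_1$ on them. Put $e_j=D(X_1|U_j)/N$. This is the mean square error in predicting the next spin to be revealed, and it is non-increasing in $j$.

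By (6), revealing that spin lowers $D(X_0|U_j)$ by at least $ke_j$. Since the total variance of $X_0$ is at most $N$,

$$\sum_{j<n}e_j\le\frac Nk\qquad\quad e_n\le\frac N{kn}. \tag{12}$$

The information $I(X_1;U_n)$ is the sum of the conditional entropies of the revealed spins. By (10), (12) and Jensen's inequality,

$$I(X_1;U_n)\le\sum_{j<n}\psi(e_j/4)\le n\,\psi\Bigl(\frac N{4kn}\Bigr)=\frac N{4k}\ln\frac{4e^2kn}N. \tag{13}$$

Take $n=\lceil sN/k\rceil$, which is at most $2sN/k$. Then (9), (12) and (13) give $F_1(s)\le\frac14\ln(8e^2s)+\frac12$, and (11) follows.

If instead the $N$ sites are revealed in their natural order, the successive prediction errors still have sum at most $N/k$. Equation (13) then holds with $n=N$, and its left-hand side is $\ln p$. Hence $R\le\frac14\ln(4e^2k)$, which proves the upper bound in (3) for $L=1$.

### 2.3. The later steps

Spin $i$ of $X_{\ell+1}$ can be guessed from $Y_\ell(s)$ as the sign of $(k/s)^{1/2}w_i\cdot Y_\ell(s)-T_i$. By (1), an error requires a standard Gaussian variable to exceed $\sqrt s$, and so has probability at most $\frac12e^{-s/2}$. Therefore $D(X_{\ell+1}|Y_\ell(s))\le2Ne^{-s/2}$. Using $Y_\ell(s)$, with independent noise, as the observation $U$ in (9) gives

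$$F_{\ell+1}(s')\le F_\ell(s)+s'e^{-s/2}. \tag{14}$$

The same guess, with Fano's inequality at each site and (10), gives $H(X_L|Y_{L-1}(s))\le2Ne^{-s/4}$. Hence

$$R\le F_{L-1}(s)+2ke^{-s/4}. \tag{15}$$

Now fix $1\le d\le L$ and $y\ge20$, and define $u_0=y\Lambda_d$ and $u_{j+1}=e^{u_j/4}$. Applying (15) with $s=u_{d-1}$, and (14) with $(s,s')=(u_{j-1},u_j)$ for $j=d-1,\dots,1$, gives

$$R\le F_{L-d}(u_0)+\sum_{j=1}^{d-1}\frac1{u_j}+\frac{2k}{u_d}. \tag{16}$$

For $z\ge20$ and $j\ge1$,

$$e^{z\Lambda_j/4}\ge e^{z/4-1}e^{\Lambda_j}\ge2z\Lambda_{j-1}.$$

Induction therefore shows that $u_j\ge2^jy\Lambda_{d-j}$ for $0\le j\le d$. In particular $u_j\ge2^jy$ and $u_d\ge2^dyk$, so (16) becomes

$$R\le F_{L-d}(y\Lambda_d)+\frac1y\qquad 1\le d\le L,\quad y\ge20. \tag{17}$$

For $L\ge2$, take $d=L-1$ and $y=20$. By (11),

$$R\le\tfrac14\ln(20\Lambda_{L-1})+2+\tfrac1{20}\le\tfrac14\Lambda_L+3 .$$

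This completes the proof of the upper bound in (3).

## 3. A hierarchical network

In this section the lower bound in (3) is proved, using one coupling matrix for all $L$ steps. Write $\Lambda=\Lambda_L$. The bound is negative for $1\le\Lambda\le30$, so it may be assumed that $\Lambda>30$.

### 3.1. Choice of codes

Put $K_\ell=\Lambda_{L-\ell}$, so that $K_0=\Lambda$, $K_{\ell+1}=e^{K_\ell}$ and $K_L=k$. Define

$$\delta_\ell=\frac1{2^\ell\lceil\Lambda\rceil}\qquad n_1=\Bigl\lfloor\frac{\delta_1^3e^\Lambda}{2\Lambda}\Bigr\rfloor .$$

Since $\Lambda>30$,

$$\Lambda-4\ln\Lambda-4\le\ln n_1\le\Lambda. \tag{18}$$

For $1\le\ell<L$, let $B_\ell=n_\ell/\delta_\ell^3$, which is an integer. Among the words of length $B_\ell$ over an alphabet of $n_\ell$ symbols, take a maximal set in which any two words differ in at least $\delta_\ell B_\ell$ places. These codewords form the next alphabet, whose size is called $n_{\ell+1}$.

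By maximality, the Hamming balls of radius $\delta_\ell B_\ell$ about the codewords cover all words (Gilbert 1952). Each ball contains at most $e^{B_\ell h(\delta_\ell)}n_\ell^{\delta_\ell B_\ell}$ words, and so

$$(1-\delta_\ell)\ln n_\ell-h(\delta_\ell)\le\frac{\ln n_{\ell+1}}{B_\ell}\le\ln n_\ell. \tag{19}$$

Let $\rho_\ell=(\ln n_\ell)/(B_1\cdots B_{\ell-1})$. By (19), $\rho_\ell\le\rho_1\le\Lambda$ and $\rho_{\ell+1}\ge\rho_\ell-\delta_\ell\Lambda-h(\delta_\ell)$. Now $\sum\delta_\ell\le1/\Lambda$, and $\sum h(\delta_\ell)\le5/\sqrt\Lambda<1$ by (10). Together with (18) this gives

$$\rho_L\ge\Lambda-4\ln\Lambda-6. \tag{20}$$

The growth of the alphabets is controlled by

$$n_\ell\le\frac{\delta_\ell^3K_\ell}{2K_{\ell-1}}\le\delta_\ell k\qquad1\le\ell\le L. \tag{21}$$

Only the first inequality needs proof, and it holds for $\ell=1$ by definition. Suppose that it holds for some $\ell<L$. Then $\ln n_\ell\le K_{\ell-1}$, and (19) gives $n_{\ell+1}\le e^{K_\ell/2}$. Also $1/\delta_{\ell+1}\le K_\ell$, because this is true for $\ell=1$ and $K_\ell$ at least doubles at each stage. Finally $2K_\ell^4\le e^{K_\ell/2}$, since $K_\ell>30$. Hence

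$$n_{\ell+1}\le\frac{K_{\ell+1}}{2K_\ell^4}\le\frac{\delta_{\ell+1}^3K_{\ell+1}}{2K_\ell},$$

which proves (21).

### 3.2. The couplings

The spins are grouped into registers, arranged in a tree with levels $0,\dots,L$. There is one register at level $L$. For $\ell\ge1$, a register at level $\ell+1$ has $B_\ell$ children at level $\ell$. A register at level 1 has one child at level 0. A register is called *blank* when all its spins are $-1$.

*Level 0.* Let $Q$ be the power of two with $n_1<Q\le2n_1$. Take $n_1$ non-constant rows of the Walsh–Hadamard matrix of order $Q$, and repeat each column $\lceil4k/Q\rceil$ times. This gives mutually orthogonal sign vectors $z^1,\dots,z^{n_1}$, each with zero sum, whose length $M_0$ satisfies $4k\le M_0\le4k+2n_1$. A register at level 0 has $M_0$ spins and holds the symbol $a$ when its state is $z^a$. Its spins have any admissible couplings and the threshold $\sqrt N+\kappa$. It therefore becomes blank at every step, with stability at least $\kappa$.

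*Level $\ell\ge1$.* A register consists of $n_\ell$ cells, each of $r_\ell=\lceil\delta_\ell k/n_\ell\rceil$ spins. It holds the symbol $a$ when the spins in cell $a$ are $+1$ and all the others are $-1$.

A spin in cell $a$ at level 1 is coupled to the child register by $z^a/\sqrt{M_0}$. Its field is $\sqrt{M_0}$ if the child holds $a$, and zero if the child holds another symbol or is blank. The threshold $\frac12\sqrt{M_0}$ gives stability $\frac12\sqrt{M_0}\ge\kappa$ in each case.

For $\ell\ge1$, a cell at level $\ell+1$ is labelled by a codeword $(a_1,\dots,a_{B_\ell})$. Each of its spins is coupled, with strength $(B_\ell r_\ell)^{-1/2}$, to every spin in cell $a_j$ of child $j$, for all $j$. The field is $(B_\ell r_\ell)^{1/2}$ if the children hold this codeword. It is at most $(1-2\delta_\ell)(B_\ell r_\ell)^{1/2}$ if they hold another codeword or are all blank. The threshold $(1-\delta_\ell)(B_\ell r_\ell)^{1/2}$ therefore gives stability at least

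$$\delta_\ell(B_\ell r_\ell)^{1/2}\ge\kappa .$$

### 3.3. The trajectories

Each of the $n_L$ symbols at the top of the tree determines a symbol for every register below it. Start with the registers at level 0 holding their symbols and all others blank. By the calculations above, at time $\ell$ the registers at level $\ell$ hold their symbols and all others are blank. Every step is stable at every site, and the $n_L$ final states are different.

There are $B_1\cdots B_{L-1}$ registers at level 0, and no level has more. By (21), a register at level $\ell\ge1$ has at most $2\delta_\ell k$ spins. The total number of spins therefore satisfies

$$\frac N{B_1\cdots B_{L-1}}\le4k+2\delta_1k+2k\sum_\ell\delta_\ell\le4k\Bigl(1+\frac1\Lambda\Bigr).$$

Equations (2) and (20) now give

$$kc_L\ge\frac{\Lambda-4\ln\Lambda-6}{4(1+1/\Lambda)}\ge\tfrac14\Lambda-\ln\Lambda-2,$$

and theorem 1 is proved.

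## 4. Long times and cycles of patterns

The additive constant in (3) is too large to determine the limit of $c_L$. This requires an inequality which loses nothing when a network simply copies its information from one step to the next.

In the notation of § 2, let $\sigma_\ell(u)$, for $0<u<R$, be the inverse function of $F_\ell$. It measures how accurately $X_\ell$ must be observed in order to yield a given amount of information. The inequality is

$$\int_0^R\frac{\sigma_\ell(u)}{\sigma_{\ell+1}(u)}\,\mathrm du\;\le\;\frac1N\sum_iH(X_{\ell+1,i})\;\le\;\ln2\qquad0\le\ell<L. \tag{22}$$

Thus a network can carry more than $N/\kappa^2$ bits through a stable step only by making some of that information harder to read.

### 4.1. Proof of the inequality

Let $b=X_{\ell+1,i}$ and $Y=Y_\ell(s)$. Since $b$ is a function of $X_\ell$,

$$I(b;Y)=I(X_\ell;Y)-I(X_\ell;Y|b).$$

Differentiating both terms by (7a), and then using (6), gives

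$$\frac{\mathrm d}{\mathrm ds}I(b;Y)=\frac1{2k}\bigl[D(X_\ell|Y)-D(X_\ell|Y,b)\bigr]\ge\tfrac12D(b|Y).$$

The information $I(b;Y)$ never exceeds $H(b)$. Integrating over $s$ and summing over the sites therefore gives

$$\tfrac12\int_0^\infty D\bigl(X_{\ell+1}|Y_\ell(s)\bigr)\,\mathrm ds\le\sum_iH(X_{\ell+1,i}). \tag{23}$$

It remains to bound the integrand from below. Let $G(s,s')$ be the information about $(X_\ell,X_{\ell+1})$ contained in $Y_\ell(s)$ and $Y_{\ell+1}(s')$ together, the two noises being independent. The matrix with entries $\Gamma_{ab}^2$ is positive semidefinite, by the Schur product theorem. Equation (7b), with $V=(X_\ell,X_{\ell+1})$, then shows that $G$ is jointly concave.

Since $G$ and its first derivatives are continuous up to the axes, $G$ lies below its tangent plane at $(s,0)$. By (7a),

$$G(0,s')\le G(s,0)-\frac s{2k}D\bigl(X_\ell|Y_\ell(s)\bigr)+\frac{s'}{2k}D\bigl(X_{\ell+1}|Y_\ell(s)\bigr). \tag{24}$$

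Choose $s=\sigma_\ell(u)$ and $s'=\sigma_{\ell+1}(u)$. Then $G(s,0)$ and $G(0,s')$ both equal $Nu/k$, and (24) and (8) give

$$D\bigl(X_{\ell+1}|Y_\ell(s)\bigr)\ge2N\,\frac{\sigma_\ell(u)}{\sigma_{\ell+1}(u)}\,F_\ell'(s).$$

Substituting this in (23) and changing variable to $u=F_\ell(s)$ proves (22).

### 4.2. The capacity at long times

Let $M=L-L_*\ge1$. Average (22) over $\ell=0,\dots,M-1$ and apply the inequality between arithmetic and geometric means. The product of the ratios telescopes, leaving

$$\int_0^R\Bigl(\frac{\sigma_0(u)}{\sigma_M(u)}\Bigr)^{1/M}\mathrm du\le\ln2. \tag{25}$$

Since $F_0(s)\le s/2$, the numerator satisfies $\sigma_0(u)\ge2u$. Equation (17) with $d=L_*$ states that $F_M(y)\ge R-1/y$ for $y\ge20$. Hence

$$\sigma_M(u)\le\max\Bigl(20,\frac1{R-u}\Bigr).$$

There is nothing to prove if $R\le\ln2$. Otherwise put $u=Rx$, so that $\sigma_0\ge x$ and $\sigma_M\le20/(1-x)$. By (25) and Jensen's inequality,

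$$\ln2\ge R\int_0^1\Bigl(\frac{x(1-x)}{20}\Bigr)^{1/M}\mathrm dx\ge R\exp\Bigl(-\frac{2+\ln20}M\Bigr)\ge Re^{-5/M}.$$

This is the upper bound in (4).

For the lower bound, arrange $n\ge2$ blocks of $\lceil k\rceil$ spins in a ring. Couple each spin with strength $\lceil k\rceil^{-1/2}$ to all spins of the preceding block, with zero threshold. The $2^n$ states which are constant on each block are rotated with stability $\lceil k\rceil^{1/2}\ge\kappa$. This completes the proof of theorem 2.

### 4.3. Cycles

Let $X_0$ be uniform on a union of stable cycles containing $p\ge2$ states, and let $X_1$ be its successor. The two have the same distribution, so $\sigma_0=\sigma_1$. Equation (22) and the concavity of $h$ give

$$R\le\frac1N\sum_iH(X_{1,i})\le h\Bigl(\frac{1+m}2\Bigr),$$

which is (5).

For integer $k$, the ring of $n$ blocks has $2^{N/k}$ states on stable cycles and so gives equality. If $n(1+m)/2$ is an integer, at least $e^{nh((1+m)/2)}/(n+1)$ of these states have magnetisation $m$, and they form a union of cycles. The dependence of the exponent in (5) on $m$ is therefore also exact for integer $k$. The last statement of theorem 3 is proved in the appendix.

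## 5. Conclusions

A stability condition at every step limits the memory of a network, whatever the correlations between its patterns. For large $\kappa$, each of the first steps replaces the factor multiplying $N/4\kappa^2$ by its logarithm. The decay levels off near $L_*$ steps, and for integer $\kappa^2$ the limiting capacity is exactly $1/\kappa^2$ bits per spin. The higher iterated logarithms can be distinguished only at enormous values of $\kappa$. The bounds (4) and (5), on the other hand, are informative at moderate $\kappa$ and finite $N$; for example, $L_*\le3$ whenever $\kappa\le1900$.

The proofs of the upper bounds in (3) and (4) do not use the vanishing of $J_{ii}$, or the fact that the same couplings and thresholds act at each step. These bounds therefore also hold for feed-forward threshold networks of width $N$ and depth $L$ with stability $\kappa$ at every unit.

Some questions remain open. For non-integer $\kappa^2$ the limiting capacity has only been placed between $1/\lceil\kappa^2\rceil$ and $1/\kappa^2$ bits per spin. The networks constructed here are highly structured, and those of § 3 and the appendix use non-zero thresholds. It has not been determined how much of the capacity survives when all the $J_{ij}$ are of order one, or when basins of attraction of radius proportional to $N$ are required.

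## Appendix

In this appendix a long stable cycle is constructed for integer $k=\kappa^2$. The network simulates a serial binary counter, in which nearly every Boolean variable copies another.

Let $a\ge2$ and $n=a(a+1)$. Take two rings of copying variables, of lengths $a$ and $a+1$, with a single true value circulating in each. A variable $g$ is updated to the conjunction of one variable from each ring. Since the lengths are coprime, the initial values can be chosen so that $g(t)$ is true exactly when $t\equiv-1\pmod n$. Four further variables are updated in parallel by

$$c\leftarrow(x\wedge c)\vee g\qquad u\leftarrow x\wedge\neg c\qquad v\leftarrow\neg x\wedge c\qquad y\leftarrow u\vee v. \tag{A1}$$

Here $x$ is the last of a chain of $n-2$ copying variables fed by $y$. It follows that $x(t+n)=x(t)\oplus c(t)$. The carry $c(t)$ is true at each positive multiple of $n$, and equals $x(t-1)\wedge c(t-1)$ at other positive times.

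For $j\ge1$, read $x(jn),\dots,x(jn+n-1)$ as the binary digits of an integer $A_j$, with the least significant first. The rules just given say that $A_{j+1}=A_j+1$ modulo $2^n$. If the system eventually has period $\tau$, then $A_{j+\tau}=A_j$ for large $j$, and so $\tau\ge2^n$.

Now represent true and false by $\pm1$. Every rule other than a copy has the form $\operatorname{sgn}(\sum_j\beta_jz_j-\theta)$, where the argument is always an odd integer and $|\beta|^2\le6$. For example, the rule for $c$ is $\operatorname{sgn}(x+c+2g+1)$. These rules have seven inputs in all, namely $x,c,g,u,v$ and two ring variables. Represent each of the seven by a block of $6k+1$ equal spins, and every other variable by a block of $k$ equal spins.

A copying spin is coupled with strength $1/\kappa$ to $k$ spins of its source, with zero threshold, and has stability $\kappa$. Any other spin is coupled with strength $\beta_j/(|\beta|\sqrt{6k})$ to $6k$ spins of input block $j$, chosen so as to exclude the spin itself. Its threshold is $\theta\sqrt{6k}/|\beta|$. These couplings form a unit vector, and the stability is at least $\sqrt{6k}/|\beta|\ge\kappa$.

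There are $n+2a+4$ variables, which use at most $k(n+2a+46)$ spins. Choose the largest $a$ for which this is at most $N$, and hold any spare spins at $-1$ by large thresholds. Then $n\ge N/k-C(N/k)^{1/2}$ for an absolute constant $C$. If no $a\ge2$ is admissible, $N/k$ is bounded and a fixed point suffices once $C$ is large enough. This completes the proof of theorem 3.
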